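# Worst-Case Variance of Kernel Estimators of Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel plug-in estimators of divergence avoid numerical integration by averaging over the same points that are used to estimate the densities. We determine how much variance this reuse can create. For Lipschitz functionals of the class posterior, the largest variance over all distributions and bandwidths is found up to absolute constants, for every sample size $N$, every dimension $d$, and every nonnegative symmetric kernel that peaks at the origin. Sub-Gaussian tail bounds with the optimal variance factor are also obtained. For the leave-one-out estimator the worst-case variance is $\min\{1,\kappa/N\}$, where $\kappa$ is a kissing number of the kernel. It equals $2^d$ for the rectangular kernel and is at least of order $(4/3)^{d/2}$ for every kernel. Keeping each point in its own density estimate changes the answer. The Gaussian kernel then attains the optimal order $(4/3)^{d/2}/N$ for large $N$, and its worst variance over all dimensions has order exactly $N^{-1/2}$. Other radial kernels reach $N^{-1+o(1)}$ uniformly in the dimension, but none reaches $1/N$. Weighted ensembles of rectangular kernels do not remove the exponential factor.

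## I. Introduction

Divergence functionals of the form
$$G(f_1,f_2)=\int g\big(f_1(x),f_2(x)\big)f_2(x)\,dx$$
are used to compare populations and to bound the Bayes error of a classification problem [2]. Moon, Sricharan, Greenewald and Hero [1] estimate $G$ by evaluating two kernel density estimators (KDEs) at the points sampled from $f_2$, leaving each point out of its own estimate, and averaging $g$ over these points. Their estimator EnDive is a weighted sum of such weak estimators. It needs neither numerical integration nor knowledge of the support.

The variance bound stated in [1, Theorem 3] is $11C_g^2\|K\|_\infty^2/N$, where $C_g$ is a Lipschitz constant of $g$ and $K$ is the kernel. It does not involve the densities, the bandwidth or the dimension. The bound cannot hold in this generality: if $g(x,y)=y$, shrinking the data and the bandwidth by a factor $\lambda$ multiplies the estimator by $\lambda^d$. For $f$-divergences, however, $g$ depends only on $x/y$ and the estimator is scale invariant. A distribution-free bound then makes sense, and it would give error bars that rest on no assumption about the data. What is the best such bound, and which kernel makes it smallest?

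Our contributions are as follows.

1. We find the worst-case variance of the leave-one-out estimator, up to absolute constants, for every kernel, sample size and dimension. We do the same for the resubstitution estimator, which leaves no point out. Both estimators are sub-Gaussian with a variance factor of the same order.
2. We prove that every kernel pays a factor of at least $(4/3)^{d/2}$ in large samples. With resubstitution the Gaussian kernel pays no more, and it is the only product kernel with this growth rate.
3. We find exact rates that are uniform in the dimension. The leave-one-out estimator fails to concentrate once $d\ge 7\ln N$, whatever the kernel. In contrast, resubstitution with any continuous positive definite kernel has variance at most $22/\sqrt N$ in every dimension.
4. We show that an ensemble of rectangular kernels with weights $w$ and comparable bandwidths has worst-case variance of order $2^d\|w\|_1^2/N$ for large $N$.

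### A. Related Work

If the KDEs are substituted into $G$ and the integral is computed exactly, there is no difficulty. One observation moves a KDE by at most $2/N$ in $L_1$, so the bounded differences inequality gives variance $O(1/N)$, with an absolute constant for the functionals considered here. This argument is due to Devroye [3] and was applied to density functionals by Singh and Póczos [4]. The factors found below are therefore the cost of replacing the integral by an average over the sample.

Distribution-free bounds for local averaging methods usually rely on Stone's lemma [5] or its covering analogue for kernels [6, Ch. 10]. These control the largest influence of one point. For kernel rules they give exponential inequalities whose variance factor is the square of a covering number [6]. For nearest neighbor estimators they give variance bounds involving kissing numbers [7]. The closest sharp result is due to Aldaz [8]. He showed that the largest $L_1$ norm of a ball averaging operator, over all measures, is the strict kissing number of the ball, and in particular is $2^d$ for cubes. We treat general kernels, control the mean square influence, and prove matching lower bounds on the variance at every sample size.

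Squared degrees appear in the permutation variance of graph-based two-sample statistics [9], [10], and points of high in-degree are known as hubs [11]. Our lower bounds use this mechanism. Biroli and Mézard [12] study KDEs with $\ln N$ proportional to $d$, for a given data distribution.

The number $(4/3)^{d/2}$ is the classical lower bound for Euclidean kissing numbers. Arias-de-Reyna, Ball and Villa [13] obtained it for all normed spaces from the sharp Young inequality, and Theorem 3 carries their idea from convex bodies to kernels. We also use a weighted form of the Motzkin–Straus program [14], Marton's coupling [15], [16], and the deletion method [17].

### B. Organization and Notation

Section II defines the estimators, gives their worst-case variances and identifies the optimal kernel. Section III treats high dimensions, and Section IV treats ensembles. The proofs are in the appendices.

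Samples, estimators and auxiliary random variables are in bold face, and $\mathbb V$ denotes variance. Throughout, $N\ge2$ and $n=2N$. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. These constants never depend on $N$, $d$ or the kernel.

## II. The Variance of the Weak Estimators

### A. The Kernel Density Plug-in Estimators

Let $\mathbf Z_1,\dots,\mathbf Z_N\sim P_2$ and $\mathbf Z_{N+1},\dots,\mathbf Z_n\sim P_1$ be independent, where $P_1$ and $P_2$ are arbitrary Borel probability measures on $\mathbb R^d$. We make two assumptions.

- $(\mathcal B.0)$: The kernel $K:\mathbb R^d\to[0,1]$ is Borel and even, $K(0)=1$, and $0<\int K<\infty$.
- $(\mathcal B.1)$: $g(x,y)=\varphi\big(x/(x+y)\big)$, where $\varphi$ is 1-Lipschitz on $[0,1]$.

The normalization of $K$ cancels in the estimators. The choice $\varphi(\eta)=\eta$ gives $G=\int f_1f_2/(f_1+f_2)$, and $1-2G$ is the Henze–Penrose divergence used in [1], [2]. Up to a constant factor, $\mathcal B.1$ also covers the total variation distance, and the Kullback–Leibler and Rényi integrals when the density ratio is clipped to a compact subinterval of $(0,\infty)$.

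For a bandwidth $h>0$, put $K_{ij}=K((\mathbf Z_i-\mathbf Z_j)/h)$ and define two stochastic matrices:
$$W^{\rm out}_{ij}=\frac{K_{ij}1\{j\ne i\}}{\sum_{l\ne i}K_{il}},\qquad W^{\rm in}_{ij}=\frac{K_{ij}}{\sum_lK_{il}}.$$
If the first denominator vanishes, we call $i$ *isolated* and set $W^{\rm out}_{ij}=1\{j=i\}$. Either matrix gives an estimator
$$\tilde{\mathbf G}_h=\frac1N\sum_{i\le N}\varphi(\eta_i),\qquad \eta_i=\sum_{j>N}W_{ij}.$$

The leave-one-out version $\tilde{\mathbf G}^{\rm out}_h$ is the weak estimator of [1], except that there one KDE is divided by $N-1$ instead of $N$. This changes the value by at most $1/(4N-4)$.

The resubstitution version $\tilde{\mathbf G}^{\rm in}_h$ differs from $\tilde{\mathbf G}^{\rm out}_h$ by at most $N^{-1}\sum_iW^{\rm in}_{ii}$. If the support is bounded and $K$ is bounded below near the origin, a partition into small cubes shows that this is $O(1/(Nh^d))$ for fixed $d$ and $h\le 1$. The bias in [1] already contains a term of this order.

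Our objects of study are
$$V_N^{\rm out}(K)=\sup\mathbb V\big[\tilde{\mathbf G}_h^{\rm out}\big],\qquad V_N^{\rm in}(K)=\sup\mathbb V\big[\tilde{\mathbf G}_h^{\rm in}\big],$$
where the suprema run over $P_1,P_2$ and $\varphi$. By scaling they do not depend on $h$.

### B. Variance Rates

**Definition 1 (Kissing Number of a Kernel).** A list $x_1,\dots,x_M\in\mathbb R^d$ is a *kissing configuration* for $K$ if
$$\sum_{i'\ne i}K(x_i-x_{i'})<K(x_i)\quad\text{for every } i.$$
The supremum of the lengths of such lists is $\kappa(K)\in[1,\infty]$.

Thus each point gives more weight to the origin than to all the other points together.

**Theorem 1.** *Under $\mathcal B.0$–$\mathcal B.1$,*
$$V_N^{\rm out}(K)\asymp\min\left\{1,\frac{\kappa(K)}N\right\}.$$
*Moreover, for all $P_1,P_2,h$ and $t>0$,*
$$\Pr\left(\big|\tilde{\mathbf G}^{\rm out}_h-\mathbb E\tilde{\mathbf G}^{\rm out}_h\big|\ge t\right)\le2\exp\left(-\frac{Nt^2}{58\,\kappa(K)}\right).$$

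Resubstitution is governed by a fractional version of $\kappa$, which depends on the sample size.

**Definition 2 (Fractional Kissing Number).** For a probability measure $\nu$ on $\{K>0\}$ and independent $\mathbf U,\mathbf U'\sim\nu$, let
$$\mathcal E_N(\nu)=\mathbb E\,\frac{K(\mathbf U-\mathbf U')+1/n}{K(\mathbf U)},\qquad \gamma_N(K)=\sup_\nu\frac1{\mathcal E_N(\nu)}.$$
The sequence $\gamma_N(K)$ is nondecreasing, and its limit is denoted by $\gamma(K)$.

Taking $\nu=\delta_0$, and using $K\le1$, we see that $4/5\le\gamma_N\le n$.

**Theorem 2.** *Under $\mathcal B.0$–$\mathcal B.1$, we have $\gamma_N(K)\le4\kappa(K)$ and*
$$c\,\frac{\gamma_N(K)}N\le V_N^{\rm in}(K)\le15\,\frac{\gamma_N(K)}N.$$
*Moreover, for all $P_1,P_2,h$ and $t>0$,*
$$\Pr\left(\big|\tilde{\mathbf G}^{\rm in}_h-\mathbb E\tilde{\mathbf G}^{\rm in}_h\big|\ge t\right)\le2\exp\left(-\frac{Nt^2}{30\,\gamma_N(K)}\right).$$

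Both lower bounds already hold for the Henze–Penrose functional.

If $K$ is the indicator of a symmetric convex body, then $\kappa$ is the largest number of points in the body whose differences all lie outside it. Turán's theorem, applied to a large sample from $\nu$, gives $\mathbb EK(\mathbf U-\mathbf U')\ge1/\kappa$. Equality holds for the uniform law on a largest configuration. Hence $\gamma_N=(1/\kappa+1/n)^{-1}$, and the two estimators behave alike.

For the rectangular kernel, the indicator of $[-\frac12,\frac12]^d$, the vertices form a kissing configuration, and each closed orthant holds at most one point of any configuration. Therefore
$$V_N^{\rm out}\asymp V_N^{\rm in}\asymp\min\{1,2^d/N\}.$$
No other product kernel $\prod_ik_i(x_i)$ of bounded support, the type assumed in [1], has a smaller kissing number. Indeed, choose $a_i$ with $k_i(a_i)>0=k_i(2a_i)$ and use the $2^d$ points $(\pm a_1,\dots,\pm a_d)$.

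The distributions in our lower bounds have atoms, but the exponential growth does not depend on this. For the kernel $e^{-|x|^2/2}$ with $h=1$, $\varphi(\eta)=\eta$ and $P_1=P_2=\mathcal N(0,I_d)$, both estimators satisfy
$$\liminf_{N\to\infty}N\,\mathbb V[\tilde{\mathbf G}_h]\ge\tfrac18\big((16/15)^{d/2}-1\big).\tag{1}$$

### C. The Optimal Kernel

No choice of kernel gives a constant that is free of the dimension.

**Theorem 3.** *(a) Every kernel satisfying $\mathcal B.0$ has*
$$4\kappa(K)\ge\gamma(K)\ge c\,(4/3)^{d/2}.$$
*(b) Let $K_d(x)=\prod_{i\le d}k(x_i)$, where $k$ satisfies $\mathcal B.0$ on $\mathbb R$ and is not almost everywhere equal to a Gaussian function. Then*
$$\liminf_{d\to\infty}\gamma(K_d)^{1/d}>\sqrt{4/3}.$$

Theorem 4 below shows that $\gamma\le(4/3)^{d/2}$ for the Gaussian kernel. Hence
$$\inf_K\ \limsup_{N\to\infty}N\,V_N^{\rm in}(K)\asymp(4/3)^{d/2},$$
and the Gaussian kernel is optimal up to an absolute constant. Since $2/\ln(4/3)<7$, Theorems 1 and 3 also give $V_N^{\rm out}(K)\asymp1$ for every kernel whenever $d\ge7\ln N$.

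### D. Proof Sketches of Theorems 1 and 2

The influence of the $j$th observation is measured by the column sum $c_j=\sum_iW_{ij}$. Both theorems reduce to the study of
$$H=\frac1n\sum_{j=1}^nc_j^2 .$$
A deterministic bound on $H$ gives concentration by a coupling argument. To obtain such a bound, we view column $j$ of $W$ as a measure centered at $\mathbf Z_j$. Its energy is controlled by the $j$th column sum of $W^2$. Since $W^2$ is stochastic, these column sums average to one, so most of the weight lies in columns that are not much heavier than the kissing number. The details are in Appendix A.

Conversely, when $P_1=P_2$ the sample labels are exchangeable, and the variance is at least $(\mathbb EH-1)/(8N)$. We make $H$ large by placing a rare atom at the center of a kissing configuration. The details are in Appendix B.

## III. Variance in High Dimensions

### A. The Gaussian Kernel

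For the Gaussian kernel, the variational problem in Definition 2 can be solved up to a constant for all $N$ and $d$. Define
$$B(t)=\Big[n^{1-2t}(1-t^2)^{-d/2}\Big]^{1/(2-2t)},\qquad B_{N,d}=\min_{0\le t\le1/2}B(t).$$

**Theorem 4.** *If $K(x)=e^{-|x|^2/2}$, then $\frac{\sqrt3}4B_{N,d}\le\gamma_N(K)\le B_{N,d}$. Hence $V_N^{\rm in}(K)\asymp B_{N,d}/N$. In particular,*
$$V_N^{\rm in}(K)\asymp\begin{cases}(4/3)^{d/2}/N,& n\ge e^{d/3}(4/3)^{d/2},\\[2pt] N^{-1/2},& d\ge(\ln n)^2.\end{cases}$$

Thus the diagonal term $K(0)$, which is asymptotically negligible in fixed dimension, decides whether the estimator concentrates in high dimension.

### B. Rates Uniform in the Dimension

The rate $N^{-1/2}$ is guaranteed by positive definiteness alone, and kernels with heavier tails do better.

**Theorem 5.** *(a) If $K$ satisfies $\mathcal B.0$ and is continuous and positive definite, then $V_N^{\rm in}(K)\le22/\sqrt N$.*

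*(b) Let $k:[0,\infty)\to(0,1]$ be continuous, nonincreasing and log-convex, and suppose that $K_d(x)=k(|x|^2)$ satisfies $\mathcal B.0$ for every $d$. Then*
$$\sup_dV_N^{\rm in}(K_d)\asymp\sup_{r\ge0}\frac{k(r)}{1+Nk(2r)}.$$

Part (a) applies to the triangular kernel $\prod_i(1-|x_i|)_+$, which is of the type assumed in [1]. With the same kernel, the leave-one-out estimator has worst-case variance of order one as soon as $2^d\ge N$.

The log-convexity in part (b) holds for every scale mixture of Gaussians. For $K_d(x)=e^{-|x|^\alpha}$ with $0<\alpha\le2$, we have $k(2r)=k(r)^{2^{\alpha/2}}$, and therefore
$$\sup_dV_N^{\rm in}(K_d)\asymp N^{-2^{-\alpha/2}}.$$
For example, the kernel $e^{-|x|}$ has rate $N^{-1/\sqrt2}$. The profile $k(r)=\exp(1-\ln^2(e+r))$ has rate at most $C\,4^{\sqrt{\ln N}}/N$, as one sees by treating separately $\ln(e+r)$ above and below $\sqrt{\ln N}$. By Theorems 2 and 3, no family of kernels has uniform rate $O(1/N)$. Among the kernels in part (b), the Gaussian is thus best when $d$ is fixed and worst when $d$ is unrestricted.

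Table I collects three cases. There $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles above $60^\circ$. For the ball and Gaussian kernels, $\kappa=\tau_d$. Indeed, Definition 1 forces $|x_i-x_{i'}|>\max(|x_i|,|x_{i'}|)$, and conversely any such set of unit vectors, suitably dilated, is a kissing configuration.

**Table I.** Worst-case variance, up to absolute constants.

| Kernel | Leave-one-out | Resubstitution, $N\to\infty$ | Resubstitution, worst $d$ |
|---|---|---|---|
| Rectangular | $\min\{1,2^d/N\}$ | $2^d/N$ | $1$ |
| Euclidean ball | $\min\{1,\tau_d/N\}$ | $\tau_d/N$ | $1$ |
| Gaussian | $\min\{1,\tau_d/N\}$ | $(4/3)^{d/2}/N$ | $N^{-1/2}$ |

## IV. Weighted Ensembles

EnDive has the form $\tilde{\mathbf G}_w=\sum_{l\in\mathcal L}w(l)\tilde{\mathbf G}_{lh}$, where $\mathcal L\subset(0,\infty)$ is finite. Its weights have both signs, so the influence of a hub might cancel along with the bias. In the worst case it does not. Let
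$$J=1+\big\lfloor\log_2(\max\mathcal L/\min\mathcal L)\big\rfloor .$$

**Theorem 6.** *Let $K$ be the rectangular kernel, and fix $\mathcal L$ and $w$. For either weak estimator and any bandwidths $h=h_N$,*
$$\frac{2^d\|w\|_1^2}{64J^2}\le\liminf_{N\to\infty}\ \sup_{P_1,P_2,\varphi}N\,\mathbb V[\tilde{\mathbf G}_w]\le\sup_N\ \sup_{P_1,P_2,\varphi}N\,\mathbb V[\tilde{\mathbf G}_w]\le29\cdot2^d\|w\|_1^2 .$$

The range $\mathcal L\subset[1.5,3]$ illustrated in [1] has $J\le2$. For such ranges, the worst-case variance is determined by the $\ell_1$ norm of the weights.

## V. Conclusion

We determined the worst-case variance of two kernel plug-in divergence estimators at every sample size and dimension. In fixed dimension, the rectangular kernel does have a distribution-free $O(1/N)$ variance, with a constant of order $2^d$. The smallest constant available from any kernel has order $(4/3)^{d/2}$. When the dimension is large compared with $\ln N$, leaving a point out can destroy concentration, while resubstitution with a positive definite kernel preserves it.

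These results concern fluctuations about the mean and say nothing about the bias in high dimension. They do not cover signed kernels or the unclipped Kullback–Leibler functional. For the leave-one-out estimator we have not identified the best kernel; we know only that $c(4/3)^{d/2}\le\inf_K\kappa(K)\le\tau_d$.

## Appendix A. Proof of Theorems 1 and 2 (Upper Bounds)

We take $h=1$ and write $F=N\tilde{\mathbf G}_h$, regarded as a function of the data $z=(z_1,\dots,z_n)$. Note that $\sum_jc_j=n$.

We use Marton's conditional transportation inequality ([15]; see [16, Ch. 8]). If $P$ is a product probability measure and $Q\ll P$, there is a coupling of $\mathbf Z\sim P$ and $\mathbf Z'\sim Q$ such that
$$\mathbb E\sum_j\Big[\Pr(\mathbf Z_j\ne\mathbf Z_j'\mid\mathbf Z)^2+\Pr(\mathbf Z_j\ne\mathbf Z_j'\mid\mathbf Z')^2\Big]\le2D(Q\|P),\tag{2}$$
where $D$ is relative entropy.

**Lemma 1.** *Suppose that $H\le\bar H$ for all data sets, and put $\sigma^2=(5+4\bar H)/N$. Then $\mathbb V[\tilde{\mathbf G}_h]\le\sigma^2$ and $\Pr(|\tilde{\mathbf G}_h-\mathbb E\tilde{\mathbf G}_h|\ge t)\le2e^{-t^2/(2\sigma^2)}$.*

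*Proof.* After subtracting a constant, we may assume $|\varphi|\le1/2$. Delete the observations in a set $T$, and let $F_T$ be the sum recomputed from the rest.

For $i\notin T$, put $s_i=\sum_{j\in T}W_{ij}$. If $s_i<1$, the new $i$th row is the old row restricted to the complement of $T$ and renormalized, so $\eta_i$ changes by at most $s_i$. This bound is trivial if $s_i=1$. Hence
$$|F-F_T|\le\sum_{j\in T}a_j,\qquad a_j=\tfrac12+c_j,\qquad\sum_ja_j^2\le v:=n\big(\tfrac54+\bar H\big).$$
Two data sets $z,z'$ agree after deletion of $T=\{j:z_j\ne z_j'\}$. Therefore
$$|F(z)-F(z')|\le\sum_j\big(a_j(z)+a_j(z')\big)1\{z_j\ne z_j'\}.$$
Let $P$ be the law of the data. By (2) and the Cauchy–Schwarz inequality, $|\mathbb E_QF-\mathbb E_PF|\le2\sqrt{vD(Q\|P)}$. The Gibbs variational formula then gives, for all real $\lambda$,
$$\ln\mathbb Ee^{\lambda(F-\mathbb EF)}=\sup_Q\big\{\lambda(\mathbb E_QF-\mathbb E_PF)-D(Q\|P)\big\}\le\lambda^2v.$$
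Both claims follow because $2v/N^2=\sigma^2$. ∎

**Lemma 2.** *If $K(x_i)>0$ and $p_i\in[0,1]$ for $i=1,\dots,m$, then*
$$\kappa(K)\ge\sum_ip_i-\sum_{i\ne i'}p_ip_{i'}\frac{K(x_i-x_{i'})}{K(x_i)}.$$

*Proof.* Select each index $i$ independently with probability $p_i$. Discard every selected $i$ for which the sum of $K(x_i-x_{i'})$ over the other selected indices is at least $K(x_i)$. By Markov's inequality, the expected number discarded is at most the double sum. The remaining points form a kissing configuration. ∎

Apply Lemma 2 to $m\ge\gamma_N$ independent points from $\nu$, with $p_i=\gamma_N/(2m)$, and take expectations. This gives $\kappa\ge\gamma_N/2-\gamma_N^2\mathcal E_N(\nu)/4$. Optimizing over $\nu$ proves $\gamma_N\le4\kappa$.

**Lemma 3.** *For every data set, $H^{\rm out}\le6\kappa$ and $H^{\rm in}\le2\gamma_N$.*

*Proof.* Let $e_j=\sum_{i,i'}W_{ii'}W_{i'j}$ be the $j$th column sum of $W^2$, so that $\sum_je_j=n$. Fix $j$. For the indices $i$ with $W_{ij}>0$, put $x_i=z_i-z_j$.

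Consider first $W^{\rm out}$, with $\kappa<\infty$. If $j$ is isolated, then $c_j=1$. Otherwise $W_{ij}K_{ii'}/K_{ij}=W_{ii'}$ for these indices $i$ and all $i'\ne i$. Lemma 2 with $p_i=pW_{ij}$ gives
$$c_j\le\kappa/p+pe_j\qquad(0<p\le1).$$
If $e_j\ge\kappa$, take $p=\sqrt{\kappa/e_j}$ to get $c_j^2\le4\kappa e_j$. If $e_j<\kappa$, take $p=1$ to get $c_j\le2\kappa$. In all cases $c_j^2\le4\kappa e_j+2\kappa c_j$. Summing over $j$ proves the first claim.

For $W^{\rm in}$, use $\nu=c_j^{-1}\sum_iW_{ij}\delta_{x_i}$ in Definition 2. Since $W_{ij}/K_{ij}=1/\sum_lK_{il}\le1$,
$$\frac{c_j^2}{\gamma_N}\le\sum_{i,i'}W_{ij}W_{i'j}\frac{K_{ii'}+1/n}{K_{ij}}\le e_j+c_j.$$
Summing over $j$ proves the second claim. ∎

Since $\kappa\ge1$ and $\gamma_N\ge4/5$, Lemmas 1 and 3 give $\sigma^2\le29\kappa/N$ and $\sigma^2\le15\gamma_N/N$, respectively. The variance is also at most $1/4$, because the range of $\varphi$ has length at most one. This proves all the upper bounds.

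## Appendix B. Proof of Theorems 1 and 2 (Lower Bounds)

In this appendix $h=1$ and $\varphi(\eta)=\eta$.

**Lemma 4.** *If $P_1=P_2$, then $\mathbb V[\tilde{\mathbf G}_h]\ge(\mathbb Ec_1^2-1)/(8N)$ for both estimators.*

*Proof.* We may draw the pooled sample first and then assign labels by a uniformly random $\mathbf s\in\{\pm1\}^n$ with $\sum_j\mathbf s_j=0$. Then
$$4F=\sum_{i,j}W_{ij}(1-\mathbf s_i)(1+\mathbf s_j)=n+\sum_j(c_j-1)\mathbf s_j-\sum_{i,j}W_{ij}\mathbf s_i\mathbf s_j.$$
Condition on the pooled sample. The linear and quadratic terms are uncorrelated, because $\mathbf s$ and $-\mathbf s$ have the same law. The linear term has variance $\frac n{n-1}\sum_j(c_j-1)^2\ge n(H-1)$. Finally, $\mathbb EH=\mathbb Ec_1^2$ by exchangeability. ∎

**Lemma 5.** *Both worst-case variances are at least $c/N$.*

*Proof.* Take $P_1=\delta_0$ and $P_2=\frac12(\delta_0+\delta_x)$. Since $K$ is integrable, we can let $K(x)\to0$. Let $\mathbf B\sim{\rm Bin}(N,\frac12)$ count the points from $P_2$ at the origin.

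On $\{\mathbf B\ne N-1\}$, the value of $F$ tends to $N\mathbf B/(N+\mathbf B-1)$ for leave-one-out and to $N\mathbf B/(N+\mathbf B)$ for resubstitution. Both functions have increments at least $1/4$ on $\{0,\dots,N\}$. With an independent copy $\mathbf B'$,
$$\liminf\mathbb V[F]\ge\tfrac1{32}\,\mathbb E\big[(\mathbf B-\mathbf B')^2;\ \mathbf B\ne N-1,\ \mathbf B'\ne N-1\big].$$
The expectation is positive for $N\ge2$ and is at least $N/2-2N^32^{-N}$. Hence it is at least $cN$. ∎

Together, the two lemmas show that the worst-case variance is at least $c\,\mathbb Ec_1^2/N$ for any common distribution $\mu=P_1=P_2$. It remains to choose $\mu$.

### A. Leave-One-Out

Let $M=\min\{\kappa,N\}$. By Lemma 5 we may assume $M\ge2$. Take a kissing configuration $x_1,\dots,x_M$. Its points are distinct and nonzero, since otherwise a single term would violate Definition 1.

Place $\lfloor n/(M+1)\rfloor$ disjoint translates of $\{0,x_1,\dots,x_M\}$ in $\mathbb R^d$, and call the translates of $0$ hubs. Each set $\{K>\epsilon\}$ has finite measure, so we can make all kernel values between different translates as small as we like. We arrange that each copy of $x_i$ gives total weight at most $2K(x_i)$ to all other sites, its hub included. Let $\mu$ be uniform on the $n'$ sites, and note that $n/2<n'\le n$.

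Suppose that $\mathbf Z_1$ is a hub and $\mathbf Z_2$ is the copy of $x_i$ belonging to it. No other observation falls on the site of $\mathbf Z_2$ with probability $(1-1/n')^{n-2}\ge e^{-2}$. Given this event, the denominator of $W_{21}$ has expectation at most
$$K(x_i)+\frac{n-2}{n'-1}\,2K(x_i)\le5K(x_i).$$
Jensen's inequality now gives
$$\mathbb E[c_1\mid\mathbf Z_1\text{ is a hub}]\ge(n-1)\frac M{n'}\cdot\frac1{5e^2}\ge\frac M{50}.$$
The point $\mathbf Z_1$ is a hub with probability $1/(M+1)$. Thus $\mathbb Ec_1^2\ge cM$, which completes the proof of Theorem 1.

### B. Resubstitution

By Lemma 5 we may assume $\gamma_N>2$. Choose $\nu$ with $\epsilon:=\mathcal E_N(\nu)\le1/2$, and note that $\epsilon\ge1/n$. Let $\mu=(1-\epsilon)\nu+\epsilon\delta_0$.

Given that $\mathbf Z_1$ comes from the component $\delta_0$ and $\mathbf Z_2$ from the component $\nu$, the expectation of $1/W_{21}$ is at most
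$$\mathbb E\,\frac{1+K(\mathbf U)+nK(\mathbf U-\mathbf U')+n\epsilon K(\mathbf U)}{K(\mathbf U)}=1+2n\epsilon\le3n\epsilon.$$
By Jensen's inequality, the mean of $c_1$ given that $\mathbf Z_1$ comes from $\delta_0$ is at least $(n-1)(1-\epsilon)/(3n\epsilon)\ge1/(8\epsilon)$. Therefore $\mathbb Ec_1^2\ge1/(64\epsilon)$. Optimizing over $\nu$ completes the proof of Theorem 2.

### C. Gaussian Data

Let $\mu=\mathcal N(0,I_d)$ and $K(x)=e^{-|x|^2/2}$. For either estimator, Jensen's inequality and Fatou's lemma give
$$\liminf_{N\to\infty}\mathbb E[c_1\mid\mathbf Z_1=y]\ge\liminf_{N\to\infty}\int\frac{(n-1)K(x-y)}{2+n(K*\mu)(x)}\,d\mu(x)\ge\int\frac{K(x-y)}{(K*\mu)(x)}\,d\mu(x).$$
The last integral equals $(4/3)^{d/2}e^{-|y|^2/6}$, and its square has $\mu$-integral $(16/15)^{d/2}$. Fatou's lemma and Lemma 4 yield (1).

## Appendix C. Proof of Theorem 3 (Optimal Kernel)

If $K$ is bounded below by a positive constant $\nu$-almost surely, then letting $N\to\infty$ in Definition 2 gives
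$$\frac1{\gamma(K)}\le\mathbb E\,\frac{K(\mathbf U-\mathbf U')}{K(\mathbf U)}.\tag{3}$$

*Part (a).* The inequality $\gamma\le4\kappa$ follows from Theorem 2. Write $|E|$ for Lebesgue measure, and let
$$A=\sup_{t>0}t\,|\{K>t\}|^{2/3}.$$
By $\mathcal B.0$, we have $0<A<\infty$. The symmetric decreasing rearrangement of $K$ satisfies $K^*(x)\le A(\omega_d|x|^d)^{-2/3}$, where $\omega_d$ is the volume of the unit ball.

Let $\nu$ be uniform on a level set $E=\{K>t\}$ of positive measure, and let $E^*$ be the centered ball of the same volume. The Riesz rearrangement inequality [18, Theorem 3.7] states that
$$\iint_{E\times E}K(x-y)\,dx\,dy\le\iint_{E^*\times E^*}K^*(x-y)\,dx\,dy.$$
Together with (3), this gives
$$\frac1{\gamma(K)}\le\frac A{t|E|^{2/3}}\,\mathbb E|\mathbf S-\mathbf S'|^{-2d/3},$$
where $\mathbf S,\mathbf S'$ are independent and uniform on the unit ball. By the choice of $t$, the first factor can be made arbitrarily close to one.

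Two unit balls whose centers are at distance $r$ overlap in the fraction $\Pr(|\mathbf S_1|\ge r/2)$ of their volume, where $\mathbf S_1$ is the first coordinate of $\mathbf S$. So $|\mathbf S-\mathbf S'|$ has density $d\,r^{d-1}\Pr(|\mathbf S_1|\ge r/2)$, and
$$\mathbb E|\mathbf S-\mathbf S'|^{-2d/3}=3\,\mathbb E(2|\mathbf S_1|)^{d/3}=3\cdot2^{d/3}\,\frac{\Gamma(\frac d6+\frac12)\,\Gamma(\frac d2+1)}{\sqrt\pi\,\Gamma(\frac{2d}3+1)}.$$
By Stirling's formula, this is asymptotic to $3\sqrt{3/2}\,(3/4)^{d/2}$. It is therefore at most $C(3/4)^{d/2}$ for all $d$.

*Part (b).* Put
$$\theta=\Big(\int k^{3/2}\Big)^2\Big/\iint k(x)k(x-y)k(y)\,dx\,dy.$$
The sharp Young inequality with all three exponents equal to $3/2$ states that $\theta\ge\sqrt{4/3}$, with equality only for Gaussian functions [19], [20]. Hence $\theta>\sqrt{4/3}$ here.

Let $\nu_0$ have density proportional to $K_d^{3/2}$. Then
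$$\mathbb E_{\nu_0}\frac{K_d(\mathbf U-\mathbf U')}{\sqrt{K_d(\mathbf U)K_d(\mathbf U')}}=\theta^{-d}.$$
Under $\nu_0$, the variable $-\ln K_d(\mathbf U)$ is nonnegative with mean $md$, where $m<\infty$ depends only on $k$. By Markov's inequality, it lies in some interval of length one with probability at least $1/(4md+2)$. Let $\nu$ be $\nu_0$ conditioned on this event. Then (3) gives
$$1/\gamma(K_d)\le\sqrt e\,(4md+2)^2\,\theta^{-d},$$
which proves the claim.

## Appendix D. Proof of Theorem 4 (Gaussian Kernel)

### A. Upper Bound

The form $\langle m,m'\rangle=\iint K(x-y)\,dm(x)\,dm'(y)$ on finite signed measures is positive semidefinite. Fix $\nu$ with $\mathcal E=\mathcal E_N(\nu)<\infty$, and let $dm=K^{-1/2}d\nu$, which is a finite measure. Symmetry and the arithmetic–geometric mean inequality give $\langle m,m\rangle\le\mathcal E$.

For $0\le t\le1/2$, let
$$m_t=(1-t)^{-d/2}\,\mathcal N\Big(0,\frac t{1-t}I_d\Big),$$
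so that $m_0=\delta_0$. Gaussian integration gives $K*m_t=K^{1-t}$ and $\langle m_t,m_t\rangle=(1-t^2)^{-d/2}$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb EK(\mathbf U)^{1/2-t}\big)^2=\langle m,m_t\rangle^2\le(1-t^2)^{-d/2}\,\mathcal E.\tag{4}$$
Also $\mathbb E[1/K(\mathbf U)]\le n\mathcal E$. By Jensen's inequality, the left side of (4) is at least $(n\mathcal E)^{-(1-2t)}$. Rearranging gives $1/\mathcal E\le B(t)$, and so $\gamma_N\le B_{N,d}$.

### B. Lower Bound

For $d=1$, the claim follows from $\gamma_N\ge4/5$ and $B_{N,1}\le2/\sqrt3$. Let $d\ge2$, let $\mathbf T$ be one coordinate of a uniform point on the unit sphere, and put $M(\lambda)=\mathbb Ee^{\lambda\mathbf T}$. We first derive a known bound on a ratio of Bessel functions [21].

The function $x\mapsto M(|x|)$ equals its own Laplacian. Hence $u=M'/M\in[0,1)$ satisfies
$$u'+u^2+(d-1)u/\lambda=1\qquad(\lambda>0).$$
Since $\ln M$ is convex, $u'\ge0$. It follows that $u(\lambda_t)\le t$, where $\lambda_t=(d-1)t/(1-t^2)$. Integration gives
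$$M(\lambda_t)\le e^{t\lambda_t}(1-t^2)^{(d-1)/2}.$$

Let $\nu$ be uniform on the sphere of radius $\sqrt{\lambda_t}$. Then
$$\mathcal E_N(\nu)=e^{\lambda_t/2}/n+e^{-\lambda_t/2}M(\lambda_t)\le A_1+A_2,$$
where
$$A_1=e^{\lambda_t/2}/n,\qquad A_2=e^{-(1-2t)\lambda_t/2}(1-t^2)^{(d-1)/2}.$$
At $t=0$ we have $A_1<A_2$. Choose the first $t\le1/2$ at which $A_1=A_2$, or $t=1/2$ if there is none. In both cases $A_1\le A_2$ and
$$A_2^{2-2t}=A_1^{1-2t}A_2=n^{-(1-2t)}(1-t^2)^{(d-1)/2}\le\tfrac2{\sqrt3}\,B(t)^{-(2-2t)}.$$
Since $2-2t\ge1$, we obtain $\mathcal E_N(\nu)\le2A_2\le4/(\sqrt3\,B_{N,d})$.

### C. The Two Regimes

Put $\psi(t)=-\frac d2\ln(1-t^2)$, so that
$$\ln B(t)=\frac{(1-2t)\ln n+\psi(t)}{2-2t}=\frac{\ln n}2+\frac{\psi(t)-t\ln n}{2-2t}.$$
Convexity gives $\psi(t)\ge\psi(\frac12)-\frac d3(1-2t)$. If $\ln n\ge\psi(\frac12)+\frac d3$, the first expression is therefore at least $\psi(\frac12)$, and $B_{N,d}=B(\frac12)=(4/3)^{d/2}$.

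Since $\psi(t)\ge dt^2/2$, the second expression is at least $\frac12\ln n-(\ln n)^2/(2d)$. Thus $e^{-1/2}\sqrt n\le B_{N,d}\le B(0)=\sqrt n$ when $d\ge(\ln n)^2$.

## Appendix E. Proof of Theorem 5 (Uniform Rates)

*Part (a).* The proof of (4) at $t=0$ uses only positive definiteness and $K(0)=1$. It gives $\gamma_N\le\sqrt{2N}$. Now apply Theorem 2, noting that $15\sqrt2<22$.

*Part (b).* Let $\tilde k=k+1/n$ and $R=\sup_rk(r)/\tilde k(2r)$. By Theorem 2, it suffices to prove
$$R\le\sup_d\gamma_N(K_d)\le2R.$$

If $\nu$ is uniform on $d$ orthogonal vectors of length $\sqrt r$, then $\mathcal E_N(\nu)\le(\tilde k(2r)+1/d)/k(r)$. Letting $d\to\infty$ proves the first inequality.

For the second, note that $\tilde k$ is log-convex, being a sum of log-convex functions. For $s>0$, let $-b(s)$ be the right derivative of $\ln\tilde k$ at $2s$. Then $b$ is nonnegative and nonincreasing, and convexity gives $2s\,b(s)\le\ln(n+1)$. Set $b(0)=\infty$, with the convention $\infty\cdot0=0$.

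Fix any $d$ and $\nu$, and let $\mathbf S=\max(|\mathbf U|^2,|\mathbf U'|^2)$. Since $|\mathbf U-\mathbf U'|^2\le2\mathbf S-2\,\mathbf U\cdot\mathbf U'$, the tangent line to $\ln\tilde k$ at $2\mathbf S$ gives
$$\tilde k(|\mathbf U-\mathbf U'|^2)\ge\tilde k(2\mathbf S)\exp\big(2b(\mathbf S)\,\mathbf U\cdot\mathbf U'\big).$$
Symmetrizing the definition of $\mathcal E_N$ and keeping the larger of the two terms, we obtain
$$\mathcal E_N(\nu)\ge\frac12\,\mathbb E\,\frac{\tilde k(|\mathbf U-\mathbf U'|^2)}{k(\mathbf S)}\ge\frac1{2R}\,\mathbb E\exp\big(2b(\mathbf S)\,\mathbf U\cdot\mathbf U'\big).$$
The variable $b(\mathbf S)|\mathbf U||\mathbf U'|$ is bounded, and $b(\mathbf S)=\min\{b(|\mathbf U|^2),b(|\mathbf U'|^2)\}$. By Fubini's theorem and independence,
$$\mathbb E\big[b(\mathbf S)\,\mathbf U\cdot\mathbf U'\big]=\int_0^\infty\Big|\mathbb E\big[\mathbf U\,1\{b(|\mathbf U|^2)>t\}\big]\Big|^2dt\ge0.$$
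Jensen's inequality now gives $\mathcal E_N(\nu)\ge1/(2R)$.

## Appendix F. Proof of Theorem 6 (Ensembles)

By Appendix A, each weak estimator has variance at most $29\cdot2^d/N$. The upper bound follows from the triangle inequality in $L_2$.

For the lower bound, rescale so that $h=2$. The window of index $l$ then consists of the points within $\ell_\infty$ distance $l$. Choose $r>0$ such that $\mathcal O=\mathcal L\cap[r,2r)$ satisfies $\sum_{l\in\mathcal O}|w(l)|\ge\|w\|_1/J$, and put $\delta=1/(20|\mathcal L|)$.

Let $P_2$ be uniform on the vertices $\{\pm r\}^d$. Let $P_1$ consist of three parts:

- an atom of mass $2^{-d-1}$ at the origin;
- an atom of mass $2^{-d}\delta$ at $(1+l/r)x$, for each vertex $x$ and each $l\in\mathcal O$;
- the remaining mass, which exceeds $1/2$, at a point outside every window centered at a vertex.

Let $\eta(l)$ be the population value of $\eta_i$ for the window of index $l$. It is the same at every vertex.

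If $l<r$, then $\eta(l)=0$. If $l\ge2r$, the window has $P_2$-mass one and $P_1$-mass at most $3/10$, so $\eta(l)<1/4$. If $l$ is the $j$th smallest element of $\mathcal O$, the window contains one vertex, the origin and $j$ of the small atoms. In this case
$$\eta(l)=\frac{q_l}{1+q_l},\qquad q_l=\tfrac12+j\delta\le1.$$
These last values are distinct and exceed $1/3$. We can therefore choose a smooth 1-Lipschitz function $\varphi$ that vanishes on $[0,\frac14]$ and has $\varphi'(\eta(l))=\operatorname{sign}w(l)$ for all $l\in\mathcal O$.

Up to an error $O_P(1/N)$, the estimator $\tilde{\mathbf G}_w$ is a fixed function of the empirical frequencies of the atoms, and this function is smooth near the true frequencies. Its derivative in the frequency of the distant atom is zero. Its derivative in the frequency of the origin is
$$\Delta=\sum_{l\in\mathcal O}|w(l)|\frac{2^d}{(1+q_l)^2}\ge\frac{2^{d}\|w\|_1}{4J}.$$
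By the delta method, $\tilde{\mathbf G}_w$, centered at its limit and multiplied by $\sqrt N$, converges in law to a normal variable. The limiting variance is at least the variance under $P_1$ of these derivatives, which is at least
$$2^{-d-1}\cdot\tfrac12\cdot\Delta^2\ge\frac{2^d\|w\|_1^2}{64J^2}.$$
Variance is lower semicontinuous under convergence in law, and the theorem follows.

## References

[1] K. R. Moon, K. Sricharan, K. Greenewald, and A. O. Hero III, "Ensemble estimation of information divergence," arXiv:1601.06884.

[2] V. Berisha, A. Wisler, A. O. Hero III, and A. Spanias, "Empirically estimable classification bounds based on a nonparametric divergence measure," *IEEE Trans. Signal Processing*, vol. 64, 2016.

[3] L. Devroye, "Exponential inequalities in nonparametric estimation," in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

[4] S. Singh and B. Póczos, "Exponential concentration of a density functional estimator," in *Advances in Neural Information Processing Systems*, 2014.

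[5] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[6] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[7] S. Singh and B. Póczos, "Finite-sample analysis of fixed-k nearest neighbor density functional estimators," in *Advances in Neural Information Processing Systems*, 2016.

[8] J. M. Aldaz, "A characterization of the uniform strong type (1,1) bounds for averaging operators," arXiv:1902.11080; see also "Kissing numbers and the centered maximal operator," arXiv:1811.10478.

[9] J. H. Friedman and L. C. Rafsky, "Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests," *Ann. Statist.*, vol. 7, 1979.

[10] N. Henze, "A multivariate two-sample test based on the number of nearest neighbor type coincidences," *Ann. Statist.*, vol. 16, 1988.

[11] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Mach. Learn. Res.*, vol. 11, 2010.

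[12] G. Biroli and M. Mézard, "Kernel density estimators in large dimensions," arXiv:2408.05807.

[13] J. Arias-de-Reyna, K. Ball, and R. Villa, "Concentration of the distances in finite dimensional normed spaces," *Mathematika*, vol. 45, 1998.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[15] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[17] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[18] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[19] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.

[20] H. J. Brascamp and E. H. Lieb, "Best constants in Young's inequality, its converse, and its generalization to more than three functions," *Adv. Math.*, vol. 20, 1976.

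[21] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Math. Comp.*, vol. 28, 1974.
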